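# Debiasing nonlinear Gaussian inference: the posterior is not enough, adding the Fisher metric is

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N$ parameters and a data volume $n$, volume projection effects can displace an inferred parameter by $N/n$, which exceeds its error bar once $N\gg\sqrt n$. We ask what must be known to undo this shift. We consider Gaussian likelihoods with known covariance, analytic and identifiable models with dimension-independent bounds, and $N\le cn$ for a small constant $c$. Every rule that sees only the posterior, with or without a noiseless mock at the best fit, has a worst-case error of order at least $n^{-1/2}+N/n$. This already holds for quadratic models, and the mode attains the bound. If the rule also sees the Fisher metric as a function of the parameters, the optimal error drops to $n^{-1/2}$, as if the whole model were known. The estimator is built from a signed volume measure of Gauss–Bonnet type. It removes the bias of bounded analytic observables to any prescribed order and reaches the Fisher error bar as $N/n\to0$.

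## 1 Introduction

A posterior in many dimensions has to be reduced to a few numbers before it is reported. When the model is nonlinear, the reduction is biased, and the bias can grow with the number of nuisance parameters. Analyses of galaxy clustering use several remedies: profiling [2], decorrelating reparametrisations [3, 4], the Jeffreys prior [4, 5], and calibration on synthetic data [6].

Reeves, Zhang and Zheng [1] take a geometric view. They regard the posterior as given and choose the volume measure with which it is projected. They express the leading bias through the Fisher matrix, and propose a measure built from the noiseless mock at the best fit. They ask whether such corrections extend to higher orders and higher moments, and whether the bias must fade as data accumulate. Behind these questions lies a more basic one. How much of the bias can be read from the posterior, and what else must be known to remove it?

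Theorem 1 answers this for the regular Gaussian models of sec. 2, with $2\le N\le cn$.

| Information available | Order of the optimal worst-case error |
|---|---|
| Posterior | $n^{-1/2}+N/n$ |
| Posterior and noiseless mock at the best fit | $n^{-1/2}+N/n$ |
| Posterior and Fisher metric | $n^{-1/2}$ |
| Full model and data | $n^{-1/2}$ |

The first two rows limit every way of processing a chain. The third holds although the metric does not determine how the model bends in data space, and this bending enters the higher orders of the Laplace expansion. For a suitable measure, its contribution to the sample average enters only through the noiseless posterior and the Riemann tensor.

**Earlier work.** The leading bias of the mode is classical [7], as are priors that cancel the leading bias of the mean [8]. Higher orders can be removed when the sampling model or separate subsamples are available, including in high dimension [9, 10]. We borrow from refs. [11, 12] the ideas of adding imaginary noise and of extrapolating to a negative noise level. Those methods simulate the noise in data space, which cannot be done from a posterior and a metric.

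The density we use is the Mathai–Quillen form [13]. Its intrinsic character goes back to Weyl [14], and its meaning as an average signed count of critical points is known [15, 16]. In nonlinear regression it underlies Pázman's density of the least-squares estimator [17]. We claim no novelty for that density.

On the negative side, Robins and Ritov showed that likelihood-based methods can fail in infinite-dimensional sampling problems [18], and ref. [19] bounds estimators that ignore model structure in a different sense. To our knowledge, both the sharp limit for posterior-based rules and the sufficiency of the metric are new.

Sec. 2 defines the problem and treats a toy model. The lower bound is proved in sec. 3 and the estimator is constructed in sec. 4. We discuss the results in sec. 5. Three technical lemmas are proved in app. A.

**Notations and conventions.** Repeated Greek indices are summed. Dots and squares of vectors are bilinear, also for complex vectors, while $|\cdot|$ is the Hermitian norm. A dagger marks the truth, a star marks the mode, and $\langle\cdot\rangle$ is the average over data at fixed truth. Positive constants $c,C$ may change between lines and depend only on the constant $\Lambda$ below.

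## 2 Inference, from the posterior

**Setup.** After whitening, the data are

$$y=m(\theta_\dagger)+\Delta\in\mathbb R^d,\qquad \Delta\sim\mathcal N(0,I_d/n).$$

The parameters $\theta=(\Omega,\psi)$ range over the closed unit ball $\Theta\subset\mathbb R^N$, and $|\theta_\dagger|\le1/2$. The scalar $\Omega$ is of interest. With a flat prior, the posterior and the Fisher metric are

$$\mathcal P(\theta|y)\propto e^{-n|m(\theta)-y|^2/2},\qquad \mathcal F_{\mu\nu}(\theta)=n\,\partial_\mu m\cdot\partial_\nu m .$$

The mode $\theta_*$ maximises $\mathcal P$, with ties broken by a fixed measurable rule. The *best-fit mock* is the posterior $\mathcal P_*=\mathcal P(\cdot\,|\,m(\theta_*))$. It contains the Fisher matrix at the single point $\theta_*$.

**Regular models.** A real model $m$ is *$\Lambda$-regular* if

1. it extends holomorphically to $\mathbb B=\{\theta\in\mathbb C^N:|\theta|<2\}$, with $|m|\le\Lambda$ there;
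2. $|m(\theta)-m(\theta')|\ge|\theta-\theta'|/\Lambda$ for all $\theta,\theta'\in\Theta$.

The second condition gives $\mathcal F\succeq nI/\Lambda^2$. The data dimension $d$ is unrestricted. After centring and rescaling, any fixed analytic model is regular around a point where its Fisher matrix is invertible.

**Prescriptions.** A *prescription based on $X$* is a measurable, possibly randomised rule $T(X)$ that returns a number. It may depend on $n,N,d,\Lambda$, but learns about the model and the data only through $X$. The optimal error is

$$\mathcal E(X)=\inf_T\ \sup_{m,\theta_\dagger}\ \big\langle (T(X)-\Omega_\dagger)^2\big\rangle^{1/2},$$

where $m$ runs over the $\Lambda$-regular models. The choice $X=\mathcal P$ covers the mode, profile likelihoods, marginal means under any model-independent prior, and any reweighting or reparametrisation learned from a chain.

**Theorem 1.** *Let $\Lambda\ge6$ and $2\le N\le cn$. Then*

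$$c\Big(\frac1{\sqrt n}+\frac Nn\Big)\le\mathcal E(\mathcal P,\mathcal P_*)\le\mathcal E(\mathcal P)\le C\Big(\frac1{\sqrt n}+\frac Nn\Big),$$

$$\frac c{\sqrt n}\le\mathcal E(m,y)\le\mathcal E(\mathcal P,\mathcal F)\le\frac C{\sqrt n}.$$

The proof is assembled in sec. 4.3.

### 2.1 A toy model

Take $m=(\Omega+\psi^2/2,\ \psi)$ with unrestricted parameters, and write $y=(y_1,y_2)$ and $\gamma=(N-1)/n$. The mode $\Omega_*=y_1-y_2^2/2$ has bias $-\gamma/2$. Since $\det\mathcal F$ is constant, the flat and Jeffreys measures coincide. The mean of $\Omega$ under $\mathcal P^{1/t}$ is $\Omega_*-t\gamma/2$, so its bias is

$$-(1+t)\,\gamma/2. \tag{2.1}$$

Noise and marginalisation enter only through $1+t$, and the bias extrapolates to zero at $t=-1$. Sec. 4 gives an exact counterpart of this property for general models.

**The mode-reliant measure.** Ref. [1] uses $\mathcal M_{\mathcal H}=|\det\mathcal H|^{1/2}d^N\theta$ with $\mathcal H=-\partial^2\log\mathcal P_*$. Here $\det\mathcal H\propto(1+\xi)^{N-1}$, where $\xi=\Omega+\psi^2/2-y_1$. Under the flat posterior, $\xi$ is $\mathcal N(0,1/n)$ and independent of $\psi$. At fixed $N$ the weight shifts its mean by $\gamma/2+O(n^{-2})$. Thus $\mathcal M_{\mathcal H}$ centres the mean on the mode and leaves the bias $-\gamma/2$.

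This differs from the conclusion of sec. 3.4 of ref. [1]. In their notation, direct differentiation at the mode gives

$$\tfrac12\partial_\mu\log\det\mathcal H=\mathcal F^{-1}_{\nu\rho}\big(\mathcal F^\nu_{\mu;\rho}+\tfrac12\mathcal F^\mu_{\nu;\rho}\big),$$

whereas they have coefficient one on the last term. Their post-debiasing shift, which uses derivatives of $\mathcal F$, is unaffected. We now show that no other use of $\mathcal P$ and $\mathcal P_*$ removes the $N/n$ term.

## 3 What the posterior hides

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $2\le N\le cn$ and let $T$ be any prescription based on $(\mathcal P,\mathcal P_*)$. Then there are a 6-regular quadratic model with $d=2N+1$ and a truth $|\theta_\dagger|\le1/2$ such that*

$$\Pr\big(|T-\Omega_\dagger|\ge cN/n\big)\ge1/4 .$$

*In that model, a linear function of $y$ estimates $\Omega$ without bias and with variance at most $2/n$.*

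The proof builds two random ensembles of models with opposite values of $\Omega_\dagger$. The randomness of each ensemble imitates the noise of the other, so that they produce nearly the same posteriors.

Put $\gamma=(N-1)/n$. The ensembles are labelled by $s=\pm s_0$, where $s_0\le1/4$ is a small constant fixed at the end. In this section $\mathbb E$ averages over the ensemble and the noise, and all $O(\cdot)$ constants are absolute.

### 3.1 Twin models

For $u\in\mathbb R^{N-1}$ with $|u|\le1$, $|\eta|\le1/2$ and $1/4\le\beta\le1/2$, set $\lambda=\sqrt{1+\eta}$ and

$$m(\Omega,\psi)=\Big(\Omega+s\psi^2,\ \ \beta\psi^2,\ \ \sqrt{1-u^2}\,\Omega,\ \ \lambda\psi+\Omega u,\ \ (\Omega-s)\psi\Big). \tag{3.1}$$

Number the five blocks $1,\dots,5$. On $\mathbb B$ their squared norms are at most $9,\ 4,\ 4,\ 10,\ 25/4$, so $|m|\le6$. The relations $\Omega=m_1-(s/\beta)m_2$ and $\psi=(m_4-\Omega u)/\lambda$ give a linear left inverse of norm below 4. Hence the model is 6-regular, and $y_1-(s/\beta)y_2$ is the linear estimator in the theorem.

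**The posterior.** Put $B=s^2+\beta^2$. The terms in $s\,\Omega\psi^2$ from the first and last blocks cancel, leaving

$$|m-y|^2=U(\theta)+(\eta-2w)\psi^2-2p\,\Omega-2a\cdot\psi+2\Omega\,b\cdot\psi+y^2, \tag{3.2}$$

where

$$U=2\Omega^2+\Omega^2\psi^2+(1+s^2)\psi^2+B(\psi^2)^2,$$

$$a=\lambda y_4-sy_5,\quad b=\lambda u-y_5,\quad p=y_1+\sqrt{1-u^2}\,y_3+u\cdot y_4,\quad w=sy_1+\beta y_2 .$$

Both ensembles will use the same $\beta$. The posterior and the mode are then functions of $\Pi=(a,b,p,\eta-2w)$, and these functions do not involve the sign of $s$.

**The mock.** Replacing $y$ by $m(\theta_*)$ changes the coefficients of eq. (3.2) as

$$b\to b+y_5+s\psi_*-\Omega_*\psi_*,\qquad \eta-2w\to\eta-2s\Omega_*-2B\psi_*^2 .$$

The new $p$ and $a$ are fixed by the condition that the gradient vanishes at $\theta_*$. So $(\mathcal P,\mathcal P_*)$ is a sign-independent function of

$$\Pi,\qquad V=y_5+s\psi_*,\qquad S=\eta-2s\Omega_* . \tag{3.3}$$

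### 3.2 Two ensembles

Let $\omega=xs\gamma$, with $x\in[0,1]$ chosen below, and $\kappa=1+(s-\omega)^2$. Draw independently $\eta\sim\mathcal N(0,1/n)$ and, for $i=1,\dots,N-1$,

$$(a^0_i,b^0_i)\sim\mathcal N\left(0,\ \frac1n\begin{pmatrix}1+s^2&-s\\-s&1\end{pmatrix}\right). \tag{3.4}$$

Define the truth and the model by

$$\theta_\dagger=(\omega,\phi),\qquad \phi=\frac{a^0-\omega b^0}{\kappa},\qquad u=b^0-(s-\omega)\phi .$$

By Markov's inequality, the constraints on $u$, $\eta$ and $\theta_\dagger$ fail with probability $O(\gamma)$. On such draws we reset $u=\phi=0$ and $\eta=0$. This costs $O(\gamma)$ in total variation, so we compute with the original Gaussian draws.

At $\eta=0$, substitution gives $a=a^0+\Delta_4-s\Delta_5$ and $b=b^0-\Delta_5$. The noise has the covariance (3.4) with $s$ reversed. Therefore, in both ensembles, $a$ and $b$ are independent centred Gaussian vectors with variances $2(1+s^2)/n$ and $2/n$ per component. For any $\eta$, the scalars are

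$$\begin{aligned}p&=2\omega+s\phi^2+\lambda\,u\cdot\phi+u\cdot\Delta_4+\Delta_1+\sqrt{1-u^2}\,\Delta_3,\\ w&=s\omega+B\phi^2+s\Delta_1+\beta\Delta_2 .\end{aligned}\tag{3.5}$$

We now choose $x$ and $\beta$, computing at $\eta=0$.

**Choice of the truth.** From eq. (3.4),

$$\mathbb E\phi^2=\gamma\,\frac{1+(s+\omega)^2}{\kappa^2},\qquad \mathbb E\,b^0\!\cdot\phi=-\gamma\,\frac{s+\omega}{\kappa}.$$

Since $s\phi^2+u\cdot\phi=\omega\phi^2+b^0\cdot\phi$, we get

$$\mathbb Ep=s\gamma\,\big[2x-1+O(s^2+\gamma)\big].$$

The bracket is continuous in $x$ and even in $s$. For small $s_0$ and $\gamma$ it has a root $x=\frac12+O(s^2+\gamma)$, which we take. Then $\mathbb Ep=0$ in both ensembles, while the true values of $\Omega$ are opposite and satisfy $|\omega|\ge s_0\gamma/4$.

**Choice of $\beta$.** Gaussian regression gives

$$y_5=-s\tau\,a+\tau' b+\sigma z/\sqrt n, \tag{3.6}$$

with $z$ standard normal and independent of $(a,b)$. Reversing the signs of $s,b^0,\Delta_5$ exchanges the ensembles and maps $(a,b,y_5)$ to $(a,-b,-y_5)$. Hence $\tau,\tau',\sigma$ are even in $s$.

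Using $y_5=u-b$, we have $\operatorname{Cov}(y_{5i},a_i)=\operatorname{Cov}(u_i,a^0_i)$. This yields

$$\tau=\frac1{2(1+s^2)}\left[1+(1-x\gamma)\frac{1+s^2+s\omega}{\kappa}\right],\qquad \frac1\tau=1+s^2+\gamma\Big[\frac14+O(s^2+\gamma)\Big].$$

Neither $x$ nor $\tau$ depends on $\beta$. We choose $B$ to solve the linear equation

$$\frac1\tau=1+s^2-2\,\mathbb Ew+2B\tau^2\,\mathbb Ea^2,\qquad \mathbb Ew=s\omega+B\,\mathbb E\phi^2 . \tag{3.7}$$

Since $\tau^2\mathbb Ea^2-\mathbb E\phi^2=\gamma[1+O(s^2+\gamma)]$ and $s\omega=O(s^2\gamma)$, the solution is $B=\frac18+O(s^2+\gamma)$. Thus $\beta$ lies in the allowed range. Both $\beta$ and $\mathbb Ew$ are even in $s$.

### 3.3 Comparing the ensembles

**A reference law.** Under the law $\mathbb L_s$, let $(a,b,y_5)$ have its distribution at $\eta=0$, and let

$$\eta\sim\mathcal N(0,1/n),\qquad p\sim\mathcal N(0,2/n),\qquad w\sim\mathcal N(\mathbb Ew,B/n),$$

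with these four blocks independent. The actual law of $(a,b,y_5,\eta,p,w)$ is within $O(s_0+\sqrt\gamma)$ of $\mathbb L_s$ in total variation. There are two steps.

First condition on everything except $\Delta_1,\Delta_2,\Delta_3$. This fixes $(a,b,y_5,\eta)$. By eq. (3.5), $\sqrt n\,(p,\,w-\mathbb Ew)$ is then Gaussian, with covariance $\operatorname{diag}(2,B)+O(s_0+u^2)$. Its conditional mean has average size $O(\sqrt\gamma)$, because $\phi^2$, $u\cdot\phi$ and $u\cdot\Delta_4$ have standard deviations $O(\sqrt{\gamma/n})$, and $(\lambda-1)u\cdot\phi$ has average size $O(\gamma/\sqrt n)$. Replacing this bivariate Gaussian by $\mathcal N(0,\operatorname{diag}(2,B))$ therefore costs $O(s_0+\sqrt\gamma)$.

Next condition on $\eta$. The $N-1$ triples $\sqrt n\,(a_i,b_i,y_{5i})$ are independent centred Gaussians. Their covariance is smooth in $(s,\omega,\eta)$ and nonsingular at the origin. Setting $\eta=0$ in it costs a relative entropy $O((N-1)\eta^2)$. By Pinsker's inequality, the average cost in total variation is $O(\sqrt\gamma)$. Nonsingularity also bounds $\sigma$ from below.

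**The mode.** The law of $\Pi$ under $\mathbb L_s$ does not depend on the sign of $s$. With probability $1-O(\gamma)$, each of $|a|,|b|,|\eta|,|w|$ is at most $1/20$. The Hessian of $\Omega^2\psi^2$ is at least $-I$ on $\Theta$, and $(\psi^2)^2$ is convex. On this event the Hessian of (3.2) is therefore at least $I/2$.

At the trial point $(0,\tau a)$, the gradient of (3.2) is

$$\Big(-2p+2\tau\,a\cdot b,\ \ 2a\,\big[\tau(1+s^2+\eta-2w+2B\tau^2a^2)-1\big]\Big).$$

The first entry is centred. The square bracket is centred by eq. (3.7). Both have standard deviation $O(n^{-1/2})$. Strong convexity bounds $|\theta_*-(0,\tau a)|$ by twice the norm of this gradient. So $\sqrt n\,|\theta_*-(0,\tau a)|$ has average $O(1)$ on the event.

**The remaining observables.** Given $\Pi$, the variables $V$ and $S$ are independent Gaussians under $\mathbb L_s$. By eqs. (3.3) and (3.6), their means are

$$\tau'b+s(\psi_*-\tau a)\qquad\text{and}\qquad \mathbb E[\eta\,|\,\Pi]-2s\Omega_* .$$

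Their variances per component are $\sigma^2/n$ and $4B/[(1+4B)n]$, independently of the sign of $s$. The two conditional laws thus differ by $O(s_0\sqrt n\,|\theta_*-(0,\tau a)|)$ in total variation. After averaging, the distance is $O(s_0+\gamma)$.

**Conclusion.** The laws of $(\mathcal P,\mathcal P_*)$ in the two ensembles differ by $O(s_0+\sqrt\gamma)$. Fix $s_0$, and then $c$, so that this is at most $1/2$. It follows that

$$\Pr\nolimits_{+}(T\le0)+\Pr\nolimits_{-}(T>0)\ge1/2 .$$

In one ensemble, $T$ therefore misses the truth by at least $|\omega|\ge s_0N/(8n)$ with probability at least $1/4$. The same holds for some member of that ensemble. This proves Theorem 2. ∎

## 4 Efficient estimation from intrinsic geometry

### 4.1 The Gauss–Bonnet measure

Let $\Gamma$ and $R$ be the Christoffel symbols and the Riemann tensor of $\mathcal F$, with $R_{1212}>0$ on a sphere. The score and the covariant Hessian are

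$$j_\mu=\partial_\mu\log\mathcal P,\qquad \mathcal K_{\mu\nu}=-\partial_\mu j_\nu+\Gamma^\rho_{\mu\nu}\,j_\rho .$$

With $\varepsilon$ the permutation symbol, define a curved determinant,

$$\operatorname{Det}_t\mathcal K=\sum_{l=0}^{\lfloor N/2\rfloor}\frac{t^l\ \varepsilon^{\mu_1\dots\mu_N}\varepsilon^{\nu_1\dots\nu_N}}{4^l\,l!\,(N-2l)!}\ \prod_{i=1}^{l}R_{\mu_{2i-1}\mu_{2i}\nu_{2i-1}\nu_{2i}}\prod_{i=2l+1}^{N}\mathcal K_{\mu_i\nu_i}. \tag{4.1}$$

For $N=2$ this is $\det\mathcal K+tR_{1212}$. For $t>0$, set

$$\mathcal Q_t(\theta|y)=\frac{\operatorname{Det}_t\mathcal K}{(2\pi t)^{N/2}\sqrt{\det\mathcal F}}\ \exp\Big(-\frac{j_\mu\mathcal F^{-1}_{\mu\nu}j_\nu}{2t}\Big). \tag{4.2}$$

This signed density is computed from $\mathcal P$ and $\mathcal F$ alone. In the language of ref. [1], it weights the posterior by the volume measure $(\mathcal Q_t/\mathcal P)\,d^N\theta$.

Since the log-likelihood is a scalar, $j,\mathcal K,R$ are tensors and $\mathcal Q_t\,d^N\theta$ is invariant under reparametrisation. When $d=N$ one has $R=0$ and $\mathcal K=\mathcal F$, and $\mathcal Q_1$ is proportional to the Jeffreys posterior.

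**Proposition 3.** *Let $m$ be smooth with $\mathcal F$ invertible on $\Theta$, and let $t>0$. For every $n$ and $N$,*

$$\big\langle\mathcal Q_t(\theta|y)\big\rangle=\mathcal Q_{t+1}(\theta|m_\dagger). \tag{4.3}$$

*Let $\Delta'$ be an independent copy of $\Delta$, with average $\mathbb E'$. For every $y$ and every bounded measurable $f$,*

$$\int_\Theta f\,\mathcal Q_t(\theta|y)\,d^N\theta=\mathbb E'\sum_{\theta}\operatorname{sgn}(\det\mathcal K)\,f(\theta). \tag{4.4}$$

*The sum runs over the stationary points in $\Theta$ of the posterior for the data $y+\sqrt t\,\Delta'$, and $\mathcal K$ refers to those data.*

Eq. (4.4) is the known counting formula [15–17]. We include the short proof of both identities.

*Proof.* Rescale $m$ and $y$ so that $n=1$. Decompose $\partial_{\mu\nu}m=\Gamma^\rho_{\mu\nu}\partial_\rho m+\mathrm{II}_{\mu\nu}$, with $\mathrm{II}_{\mu\nu}$ normal to the model. Then

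$$j_\mu=\partial_\mu m\cdot(y-m),\qquad \mathcal K=\mathcal F-(y-m)\cdot\mathrm{II},$$

and Gauss's equation reads $R_{\mu\nu\rho\sigma}=\mathrm{II}_{\mu\rho}\cdot\mathrm{II}_{\nu\sigma}-\mathrm{II}_{\mu\sigma}\cdot\mathrm{II}_{\nu\rho}$. For a standard normal $z\in\mathbb R^d$,

$$\operatorname{Det}_t\mathcal K=\mathbb E_z\det\big(\mathcal K-\sqrt t\,z\cdot\mathrm{II}\big). \tag{4.5}$$

To check this, write the determinant with two permutation symbols and a factor $1/N!$. There are $\binom N{2l}(2l-1)!!$ ways to choose and pair $2l$ factors $z\cdot\mathrm{II}$. By antisymmetry and Gauss's equation, each pair contributes $tR/2$. This gives the coefficients in eq. (4.1).

The score depends only on the tangential part of $\Delta$, and $\mathcal K$ only on its normal part. These parts are independent. Averaging over the first turns the Gaussian density of covariance $t\mathcal F$ in eq. (4.2) into that of covariance $(t+1)\mathcal F$. By eq. (4.5), averaging over the second turns $\operatorname{Det}_t$ into $\operatorname{Det}_{t+1}$. This proves eq. (4.3).

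A point $\theta$ is stationary for the data $y'$ exactly when $y'=m(\theta)+v$ with $v$ normal. The map $(\theta,v)\mapsto y'$ has absolute Jacobian $|\det(\mathcal F-v\cdot\mathrm{II})|/\sqrt{\det\mathcal F}$. The change-of-variables formula with multiplicity gives

$$\int dy'\sum_{\theta\ \mathrm{stationary}}\Phi(\theta,y')=\int_\Theta d^N\theta\int_{\rm normal}dv\ \frac{|\det(\mathcal F-v\cdot\mathrm{II})|}{\sqrt{\det\mathcal F}}\ \Phi(\theta,m+v). \tag{4.6}$$

Take for $\Phi$ the product of $f$, the sign of the determinant, and the density of $\mathcal N(y,tI)$ at $y'$. The integral converges absolutely. The tangential part of $y'-y$ has squared length $j\mathcal F^{-1}j$. Integration over its normal part gives eq. (4.5). This proves eq. (4.4). ∎

### 4.2 The mean, to all orders

Eq. (4.3) generalises eq. (2.1): the noise raises $t$ by one. We therefore extrapolate to $t=-1$.

An *observable* is a function $f$ that is holomorphic on $\mathbb B$, real on $\Theta$, and bounded by 2 on $\mathbb B$. Examples are $\Omega$ and rescaled monomials in the parameters. Let $r=r(\Lambda)$ be the radius in Lemma A.2, and let $D=\{\theta\in\Theta:|\theta-\theta_*|\le r\}$. For $k\ge1$ define

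$$\hat f_k=\sum_{i=1}^k\alpha_i\int_D f\,\mathcal Q_{i/k}(\theta|y)\,d^N\theta,\qquad \alpha_i=\prod_{1\le l\le k,\ l\ne i}\frac{k+l}{l-i}, \tag{4.7}$$

clipped to the range $[-2,2]$. The $\alpha_i$ are the Lagrange weights from the nodes $t_i=i/k$ to the point $-1$. For $k=2$ the density is $4\mathcal Q_{1/2}-3\mathcal Q_1$.

The benchmark is the linear response

$$L_f(v)=n\,\partial_\mu f\,\mathcal F^{-1}_{\mu\nu}\,\partial_\nu m\cdot v\ \big|_{\theta_\dagger}.$$

The variable $L_f(\Delta)$ is centred and Gaussian, with the Cramér–Rao variance $\partial_\mu f\,\mathcal F^{-1}_{\mu\nu}\partial_\nu f$.

**Theorem 4.** *Let $m$ be $\Lambda$-regular, $|\theta_\dagger|\le1/2$, and $N+k\le cn$. For every observable $f$, the estimator $\hat f_k$ depends only on $(\mathcal P,\mathcal F)$ and satisfies*

$$\big|\langle\hat f_k\rangle-f_\dagger\big|\le\delta_k,\qquad \big\langle(\hat f_k-f_\dagger-L_f(\Delta))^2\big\rangle^{1/2}\le\frac{C\sqrt N}{n}+\delta_k,$$

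*where*

$$\delta_k=\Big(\frac{C(N+k)}n\Big)^k+Ce^{-cn}.$$

*Proof.* We measure a perturbation $v\in\mathbb C^d$ of the data by its effect on the likelihood, through the seminorm

$$\|v\|=\sup\big\{|v\cdot m(\theta)|:\ \theta\in\mathbb C^N,\ |\theta|\le3/2\big\}\le\Lambda|v| .$$

Lemma A.2 provides $\rho>0$ and a holomorphic continuation $\vartheta(v)$ of the mode for the data $m_\dagger+v$, defined for $\|v\|<4\rho$. Put

$$g(v)=f(\vartheta(v)),\qquad g_2(v)=g(v)-f_\dagger-L_f(v).$$

Then $|g|\le2$. Differentiating the stationarity equation shows that $L_f$ is the differential of $g$ at 0. Cauchy's estimate on bidiscs gives, for $\|v\|\le3\rho$,

$$|g_2(v)|\le C\|v\|^2,\qquad |dg_2(v)\,v'|\le C\|v\|\,\|v'\|. \tag{4.8}$$

Let $\mathcal G=\{\|\Delta\|\le\rho\}$ and $\mathcal G'=\{\|\Delta'\|\le\rho\}$. By Lemma A.1, each event fails with probability at most $e^{-cn}$.

**One stationary point.** On $\mathcal G$, the mode is within $r/2$ of $\theta_\dagger$. So $D$ contains the ball of radius $r/2$ about $\theta_\dagger$ and lies inside the ball of radius $2r$.

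Let $v=\Delta+\sqrt t\,\Delta'$ with $0<t\le1$, and apply eq. (4.4) to $f1_D$ at fixed $y$. If $\|v\|\le2\rho$, as happens on $\mathcal G'$, the signed sum equals $g(v)$ by Lemma A.2. Otherwise its modulus is at most twice the number of stationary points. Lemma A.3 then gives

$$\Big\langle 1_{\mathcal G}\,\Big|\int_Df\,\mathcal Q_t\,d^N\theta-\mathbb E'\big[1_{\mathcal G'}\,g(\Delta+\sqrt t\,\Delta')\big]\Big|\Big\rangle\le Ce^{-cn}. \tag{4.9}$$

The weights obey $\sum_i|\alpha_i|\le(4k)^{k-1}/(k-1)!\le e^{4k}$. For small enough $k/n$, the weighted sum of the errors (4.9) is still at most $Ce^{-cn}$.

**Extrapolation.** On $\mathcal G\cap\mathcal G'$, the function

$$h(t)=\tfrac12\big[g(\Delta+\sqrt t\,\Delta')+g(\Delta-\sqrt t\,\Delta')\big]$$

is holomorphic and bounded by 2 for $|t|\le R_0$, where $R_0=4\rho^2/\|\Delta'\|^2\ge4$. Hermite's remainder formula gives

$$\Big|h(-1)-\sum_i\alpha_ih(t_i)\Big|=\bigg|\oint_{|t|=R_0}\frac{dt}{2\pi}\,\frac{h(t)}{t+1}\prod_i\frac{1+t_i}{t-t_i}\bigg|\le3\Big(\frac{\|\Delta'\|}{\rho}\Big)^{2k}. \tag{4.10}$$

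By Lemma A.1, the average of the right side is at most $(C(N+k)/n)^k$.

Put $\zeta=\Delta+\mathrm i\Delta'$ and $\hat f_\infty=1_{\mathcal G}\,\mathbb E'[1_{\mathcal G'}\,g(\zeta)]$. By the symmetry $\Delta'\to-\Delta'$, this equals $1_{\mathcal G}\,\mathbb E'[1_{\mathcal G'}h(-1)]$. It is real and lies in $[-2,2]$, so clipping can only bring the estimator closer to it. Since $|\hat f_k-\hat f_\infty|\le4$, the exponentially small errors in (4.9) are also exponentially small in mean square. Hence

$$\big\langle(\hat f_k-\hat f_\infty)^2\big\rangle^{1/2}\le\delta_k . \tag{4.11}$$

**Complex noise.** Let $\chi$ equal 1 on $[0,2\rho]$, vanish beyond $3\rho$, and be linear in between. Define $Y=\chi(\|\zeta\|)\,g_2(\zeta)$. Both the law and the seminorm of $\zeta$ are invariant under $\zeta\to e^{\mathrm i\varphi}\zeta$. The mean-value property and $g_2(0)=0$ therefore give $\mathbb EY=0$.

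By eq. (4.8), $Y$ is Lipschitz and $|\nabla Y|\le C\|\zeta\|$. The Gaussian Poincaré inequality [20] and Lemma A.1 yield

$$\mathbb E|Y|^2\le\frac1n\,\mathbb E|\nabla Y|^2\le\frac{CN}{n^2}.$$

On $\mathcal G\cap\mathcal G'$ we have $g(\zeta)=f_\dagger+L_f(\zeta)+Y$. The right side has a bounded fourth moment, so the complement of this event contributes at most $Ce^{-cn}$ in root mean square. Up to such an error,

$$\hat f_\infty=f_\dagger+L_f(\Delta)+\mathbb E'Y .$$

The last term is centred, and its root mean square is at most $C\sqrt N/n$ by Jensen's inequality. With eq. (4.11), this proves both bounds. ∎

### 4.3 Large $N$

**Proof of Theorem 1.** Take $f=\Omega$ and $k=\lceil\log n\rceil$. For small enough $N/n$, we have $\delta_k\le C/n$. Since $\langle L_f(\Delta)^2\rangle\le\Lambda^2/n$, Theorem 4 gives $\mathcal E(\mathcal P,\mathcal F)\le Cn^{-1/2}$.

On $\mathcal G$, eq. (4.8) gives $|\Omega_*-\Omega_\dagger-L_f(\Delta)|\le C\|\Delta\|^2$. By Lemma A.1, the mode has error at most $C(n^{-1/2}+N/n)$. This bounds $\mathcal E(\mathcal P)$.

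In the model $m(\theta)=\theta$, the truths $(\pm\frac14n^{-1/2},0)$ give data laws within $1/2$ in total variation. The argument ending sec. 3.3 then shows $\mathcal E(m,y)\ge cn^{-1/2}$. Theorem 2 gives $\mathcal E(\mathcal P,\mathcal P_*)\ge cN/n$. The remaining inequalities hold because more information cannot increase $\mathcal E$. ∎

**Error bars.** Let $N/n\to0$, with $\Lambda$ fixed and $k=\lceil\log n\rceil$. The function $n\mathcal F^{-1}_{\Omega\Omega}$ is uniformly Lipschitz and bounded below, and $|\theta_*-\theta_\dagger|\to0$ in probability. Theorem 4 then gives

$$\frac{\hat\Omega_k-\Omega_\dagger}{\sqrt{\mathcal F^{-1}_{\Omega\Omega}(\theta_*)}}\ \longrightarrow\ \mathcal N(0,1)$$

in distribution. Fisher intervals centred on $\hat\Omega_k$ thus have their nominal coverage in the limit.

**Why the measure is signed.** At fixed $N$, one measure debiases every observable up to $O(n^{-k})$. No probability measure can do this for $k\ge2$. If it reproduced both $\Omega$ and $\Omega^2$ up to $o(1/n)$, uniformly in the truth, Jensen's inequality would give its mean an error $o(n^{-1/2})$. That contradicts the lower bound on $\mathcal E(m,y)$.

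## 5 Conclusions and discussions

For regular Gaussian models, the results bear on the questions of ref. [1] as follows.

- **The bias need not fade.** When $N/n$ is a small fixed number, every prescription based on the posterior and the best-fit mock has a worst-case error that stays bounded away from zero. With the Fisher metric, the error falls as $n^{-1/2}$.

- **Higher orders and higher moments need no further input.** The posterior, the metric and their derivatives suffice at every order. At fixed $N$, taking $k$ to be a small multiple of $n$ makes the bias exponentially small.

- **A noiseless mock can be an exact diagnostic.** By eq. (4.3), the sample average of $\mathcal Q_1$ equals $\mathcal Q_2$ on the noiseless mock at the truth. This holds for all marginals and moments, at any data volume.

- **The lower bound is a worst-case statement.** It does not say that a particular galaxy analysis is biased. It also does not apply to a rule that uses known structure of the model, such as linearity of the nuisance parameters.

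- **The positive result has limits.** It assumes a known covariance, a flat prior, an interior truth, and a value of $\Lambda$ that does not grow with $N$. We have not optimised the constants or given a fast way to evaluate eq. (4.7). We also leave open the optimal error when only $\det\mathcal F$ is supplied with the posterior.

## A Dimension-free estimates

Throughout, $m$ is $\Lambda$-regular. By Cauchy's estimates, $m$ is $2\Lambda$-Lipschitz on the complex ball of radius $3/2$. On the complex unit ball, the first three derivatives of $m$ have operator norm at most $C$, and those of $v\cdot m$ at most $C\|v\|$.

**Lemma A.1.** *Let $v$ be a real centred Gaussian vector with covariance at most $2I/n$. For $x\ge0$ and $q\ge1$,*

$$\Pr\big(\|v\|>C\sqrt{N/n}+x\big)\le e^{-nx^2/4\Lambda^2},\qquad \mathbb E\|v\|^{2q}\le\big(C(N+q)/n\big)^q .$$

*Proof.* The real and imaginary parts of $v\cdot m(\theta)$ are Gaussian processes on a ball in $\mathbb R^{2N}$. Their standard deviations are at most $C/\sqrt n$, and those of their increments at most $C|\theta-\theta'|/\sqrt n$. The ball is covered by $(1+3/\delta)^{2N}$ balls of radius $\delta$. Dudley's entropy bound [20] gives $\mathbb E\|v\|\le C\sqrt{N/n}$.

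An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2L^2}$ [20]. Here $L^2=2\Lambda^2/n$. Integrating this tail gives the moments. ∎

**Lemma A.2.** *There are $r\in(0,1/8]$ and $\rho>0$, depending only on $\Lambda$, with the following property. For $\|v\|<4\rho$, the equation*

$$G_\mu(\theta,v):=\partial_\mu m(\theta)\cdot\big(m(\theta)-m_\dagger-v\big)=0$$

*has exactly one solution $\vartheta(v)$ in the complex ball $|\theta-\theta_\dagger|\le2r$. It is holomorphic in $v$ and satisfies $|\vartheta(v)-\theta_\dagger|\le C\|v\|\le r/2$. For real $v$ it is the unique mode for the data $m_\dagger+v$, and $\mathcal K$ is positive definite there.*

*Proof.* Put $A=\mathcal F(\theta_\dagger)/n\succeq I/\Lambda^2$. The derivative bounds give

$$|G(\theta_\dagger,v)|\le C\|v\|,\qquad |\partial_\theta G-A|_{\rm op}\le C\big(|\theta-\theta_\dagger|+\|v\|\big).$$

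Choose $r$, and then $\rho$, so that the second bound is at most $1/(2\Lambda^2)$ and $|A^{-1}G(\theta_\dagger,v)|\le r/4$. The map $\theta\mapsto\theta-A^{-1}G$ is then a contraction of the ball with ratio $1/2$. Its iterates from $\theta_\dagger$ converge uniformly, are holomorphic in $v$, and are real for real $v$. In the real case, $\mathcal K=n\,\partial_\theta G$ is positive definite at the fixed point.

For real $v$, any mode $\theta$ satisfies

$$|m(\theta)-m_\dagger|^2\le2v\cdot(m(\theta)-m_\dagger)\le4\|v\|.$$

Regularity gives $|\theta-\theta_\dagger|\le4\Lambda\sqrt\rho$, which is below $2r$ after decreasing $\rho$. The mode is therefore interior and stationary, so it equals $\vartheta(v)$. ∎

**Lemma A.3.** *Let $Z(v)$ be the number of stationary points in $\Theta$ for the data $m_\dagger+v$. If $v\sim\mathcal N(0,(1+t)I/n)$ with $0\le t\le1$, and $N\le cn$, then*

$$\mathbb E\big[Z(v)\,1_{\|v\|>2\rho}\big]\le e^{-cn}.$$

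*Proof.* Apply eq. (4.6) to the unrescaled model, whose metric is $\mathcal F/n$. At a stationary point $\theta$, the tangential part of $v$ equals the tangential part $v_\parallel$ of $m(\theta)-m_\dagger$. The normal part $v_\perp$ is integrated against its centred Gaussian law. The Jacobian is at most $C^N(1+\|v_\perp\|)^N$. The expectation is thus bounded by

$$\int_\Theta d^N\theta\ (Cn)^{N/2}\,e^{-n|v_\parallel|^2/4}\ \mathbb E\Big[(1+\|v_\perp\|)^N\,1_{\|v_\parallel+v_\perp\|>2\rho}\Big].$$

By Lemma A.1, $(1+\|v_\perp\|)^N$ has root mean square at most $C^N$. If $|v_\parallel|>\rho/\Lambda$, the exponential supplies a factor $e^{-c_1n}$. Otherwise the indicator forces $\|v_\perp\|>\rho$, and Cauchy–Schwarz with Lemma A.1 supplies the same factor.

Since $\operatorname{vol}\Theta\le(2\pi e/N)^{N/2}$, the integral is at most $(Cn/N)^{N/2}e^{-c_1n}$. This is below $e^{-c_1n/2}$ when $N/n$ is small enough. ∎
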